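# Approximating normal basis probabilities by integrals of polylogarithmic dimension

Claude

*Autonomous unpublished manuscript*

The gradient of an expected recourse function is a combination of the probabilities that individual bases are optimal. Birge and Qi proposed estimating these probabilities from low dimensional integrals. We show that, for a normal distribution with any covariance matrix, polylogarithmic dimension suffices. The probability that $l$ linear inequalities all hold is determined, within an additive error $\epsilon$, by the joint distributions of $O(\log^{22}(l/\epsilon))$ rows at a time. We also construct, deterministically, $\exp(O(\log^{22}(l/\epsilon)))$ scenarios that give the normal probability of every such system in $\mathbb R^l$ within $\epsilon$. The earlier deterministic bounds known to us are exponential in $l$ or in a power of $1/\epsilon$. The same construction estimates the gradient wherever a limited number of bases carries most of the probability. The proofs rest on a new theorem about the nearly active constraints at a normally distributed point of a polyhedron. The bounds are asymptotic and the exponent is not optimized.

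**Keywords:** Basis probability, Boole–Bonferroni bounds, multivariate normal distribution, scenario generation, stochastic programming.

## 1. Introduction

A two-stage stochastic linear program with fixed recourse has the form

$$\text{minimize } c^{\mathrm T}x+\Psi(x)\quad\text{subject to } x\in X, \tag{1.1}$$

where $X$ is a nonempty polyhedron, $\xi$ is a random $l$-vector with finite mean, and

$$\Psi(x)=E\,\psi(\xi-Tx),\qquad \psi(w)=\min\{q^{\mathrm T}y: Wy=w,\ y\ge0\}. \tag{1.2}$$

We take $\psi$ to be finite on $\mathbb R^l$. There are then dual feasible bases $B_j$, with dual solutions $\pi_j$, whose cones $\{w:B_j^{-1}w\ge0\}$ cover $\mathbb R^l$ and have disjoint interiors [20]. If $\xi$ has a density, then

$$\nabla\Psi(x)=-\sum_j\alpha_j(x)\,T^{\mathrm T}\pi_j,\qquad \alpha_j(x)=P\big(B_j^{-1}(\xi-Tx)\ge0\big). \tag{1.3}$$

Birge and Qi [5] estimated the basis probabilities $\alpha_j$ from single and double integrals, using the Boole–Bonferroni inequalities of Prékopa [19]. They singled out the normal distribution, for which these integrals are readily available. They also observed on a test problem that a few terms of the inclusion–exclusion formula were enough. This raises two questions. What dimension of integration is needed to fix a basis probability within $\epsilon$? Can the probability be computed without sampling and without exponential effort? The dependence on $\epsilon$ matters, because the errors of many bases are added in (1.3).

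We answer both questions for normal distributions, with no restriction on the correlations. Marginals of dimension polylogarithmic in $l/\epsilon$ determine the probability (theorem 3.2). A deterministic method computes it in time quasi-polynomial in $l/\epsilon$ (theorem 4.2 and corollary 4.3).

For arbitrary events, Linial and Nisan [13] showed that approximate inclusion–exclusion needs intersections of order about $\sqrt l$. Naiman and Wynn [14] obtained identities for polyhedra whose depth is governed by the dimension of the space. Barvinok [3] obtained low order approximations for unlikely events with limited dependence. Bazzi [4] proved that polylogarithmic independence determines the probability of a Boolean formula in disjunctive normal form. For $l$ normal half-spaces, Klivans, Stavropoulos and Vasilyan [12] give upper and lower bounding polynomials of degree $\tilde O(l^3)$ at constant error. Section 6 shows that neither intersection probabilities nor polynomials can give theorem 3.2.

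Normal probabilities are usually computed by sampling, as in Genz [7]. The deterministic guarantees closest to ours come from pseudorandom generators. Those of Harsha, Klivans and Meka [9], Chattopadhyay, De and Servedio [6], and O'Donnell, Servedio and Tan [17] use $\exp(\mathrm{poly}(\log l,1/\epsilon))$ points in dimension $l$. That of Gopalan, O'Donnell, Wu and Zuckerman [8] depends well on $\epsilon$ but is exponential in $l$. At $\epsilon=1/l$, all these bounds are exponential in a power of $l$, whereas ours is quasi-polynomial.

Section 2 proves the geometric theorem. Section 3 derives the bounds from low dimensional marginals, and section 4 constructs the scenarios. Section 5 returns to the derivative (1.3). Section 6 gives examples that limit possible improvements.

## 2. Nearly active constraints

Let $\gamma$ be the standard normal measure on $\mathbb R^n$ and $|\cdot|$ the Euclidean norm. All constants in $O(\cdot)$ are absolute. A *polyhedron with $l$ constraints* is a set

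$$K=\{z: m_i(z)\ge0,\ i=1,\dots,l\},\qquad m_i(z)=b_i-a_i^{\mathrm T}z,\quad |a_i|=1, \tag{2.1}$$

in which any inequality may be strict and constraints may be repeated. By splitting according to the first violated constraint, we can write the complement of $K$ as a disjoint union of $l$ polyhedra, each with $l$ constraints.

For a list $S$ of indices, let $\Pi_S$ be the orthogonal projection on the span of $\{a_i:i\in S\}$, and put

$$\sigma_j(S)=|a_j-\Pi_Sa_j|.$$

This is the conditional standard deviation of $m_j$ given the $m_i$, $i\in S$. We call $(i_1,\dots,i_r)$ a *$\delta$-chain at $z$* if, for every $k\le r$,

$$\sigma_{i_k}(i_1,\dots,i_{k-1})>0\quad\text{and}\quad 0\le m_{i_k}(z)\le\delta\,\sigma_{i_k}(i_1,\dots,i_{k-1}). \tag{2.2}$$

Thus each constraint in a chain is nearly active, on the scale of the uncertainty that its predecessors leave.

We will show that long chains are rare in $K$, even when $1/\delta$ is only polylogarithmic in $l$. A union bound over the $l^r$ lists cannot give this. The result plays the part that Håstad's switching lemma [10] plays for Boolean formulas. We use two known facts.

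**THEOREM 2.1**

(a) Linear images of log-concave distributions are log-concave. For convex sets $A_0,A_1$ and $0<\theta<1$,
$$\gamma((1-\theta)A_0+\theta A_1)\ge\gamma(A_0)^{1-\theta}\gamma(A_1)^\theta.$$

(b) The standard deviation of a nonnegative random variable with a log-concave density is at most its mean.

*Proof*

See Prékopa [18] for (a), and Barlow and Proschan [2, chapter 2] for (b). □

In the next two lemmas, $K$ is a closed polyhedron with $l$ constraints, $L\ge\max\{2,\ln l\}$, and $\gamma(K)\ge e^{-L}$. We write $\bar z$ for the mean of $\gamma$ conditioned on $K$.

**LEMMA 2.2**

We have $|\bar z|^2\le2L$ and $m_i(\bar z)\ge e^{-L-1}$ for all $i$. Moreover, there is a subspace $V$ of dimension at most $4L$ such that

$$m_i(\bar z)\ge\tfrac12\operatorname{dist}(a_i,V)\quad\text{for all } i.$$

*Proof*

Let $\Gamma$ be the covariance matrix of the conditioned measure, with eigenvalues $\lambda_k$. The relative entropy of this measure with respect to $\gamma$ is $-\ln\gamma(K)\le L$. A normal distribution maximizes entropy for a given mean and covariance, so

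$$|\bar z|^2+\sum_k(\lambda_k-1-\ln\lambda_k)\le2L.$$

Each term is nonnegative, and $\lambda-1-\ln\lambda>1/2$ when $\lambda<1/4$. Hence $|\bar z|^2\le2L$, every $\lambda_k$ is at least $e^{-2L-1}$, and at most $4L$ eigenvalues are below $1/4$. Let $V$ be spanned by the eigenvectors for the latter. Theorem 2.1, applied to $m_i$ under the conditioned measure, gives $m_i(\bar z)^2\ge a_i^{\mathrm T}\Gamma a_i$. Both bounds on $m_i(\bar z)$ follow. □

For $0\le t<1$, shrink $K$ towards $\bar z$ to obtain

$$K_t=\bar z+(1-t)(K-\bar z)=\{z:m_i(z)\ge t\,m_i(\bar z)\text{ for all }i\}.$$

The next lemma is the main step. Its bound is relative to $\gamma(K)$ and does not involve $n$. The proof moves points along normal cones, as Nazarov [15] does for facets in bounding the Gaussian surface area. Here faces of all codimensions are used.

**LEMMA 2.3**

If $\rho=1/(12000L^3)$, then $\gamma(K_\rho)\ge\gamma(K)/2$.

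*Proof*

Let $\Omega$ be the set of $z$ with $|\Pi_Sz|\le4\sqrt{|S|L}$ for every nonempty index set $S$. Since $E\exp(\chi_r^2/4)=2^{r/2}$,

$$\gamma(\mathbb R^n\setminus\Omega)\le\sum_{r\ge1}l^r2^{r/2}e^{-4rL}\le e^{-L}/4. \tag{2.3}$$

Put $t=1/(200L)$. For $z\in\mathbb R^n$, let $y$ be the point of $K_t$ nearest to $z$, and let $u=z-y$. Let $r=r(z)$ be the dimension of the span of those $a_i$ whose constraints in $K_t$ are active at $y$.

The space is partitioned into the cells $\operatorname{ri}F+N_F$, where $F$ is a face of $K_t$ and $N_F$ is its normal cone. For $\kappa>0$, the map

$$\Theta_\kappa(z)=y+\kappa u$$

sends each cell into itself. On that cell it is affine with determinant $\kappa^r$. In particular, $\Theta_\kappa$ is injective on $\mathbb R^n$.

Let $z\in K\cap\Omega$ with $r\ge1$. Write $u=\sum\mu_ia_i$, with $\mu_i\ge0$, over the active constraints. For each of them,

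$$a_i^{\mathrm T}u=m_i(y)-m_i(z)\le t\,m_i(\bar z),\qquad a_i^{\mathrm T}(y-\bar z)=(1-t)\,m_i(\bar z).$$

Multiplying by $\mu_i$ and summing gives

$$|u|^2\le\frac t{1-t}\,u^{\mathrm T}(y-\bar z)\le\frac t{1-t}\,u^{\mathrm T}(z-\bar z).$$

The vector $u$ lies in the span of $r$ of the $a_i$, so $|u^{\mathrm T}z|\le4|u|\sqrt{rL}$. Also $|\bar z|\le\sqrt{2L}$. It follows that

$$|u|\le6t\sqrt{rL},\qquad 2|u^{\mathrm T}z|+|u|^2\le50\,trL=r/4. \tag{2.4}$$

These bounds also hold when $r=0$, since then $u=0$.

For $0<\kappa\le2$ we have $\Theta_\kappa(z)=z+(\kappa-1)u$ with $|\kappa-1|\le1$. By (2.4), the normal density at this point is at least $e^{-r/8}$ times the density at $z$. A change of variables gives

$$\gamma(\Theta_\kappa(A))\ge\int_A(\kappa e^{-1/8})^{r(z)}\,\gamma(dz)\quad\text{for measurable }A\subset K\cap\Omega. \tag{2.5}$$

First take $\kappa=2$. The left side is at most one and $2e^{-1/8}>e^{1/2}$. So the part of $K\cap\Omega$ on which $r>4L$ has measure at most $e^{-2L}$. With (2.3), the set

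$$A=\{z\in K\cap\Omega:r(z)\le4L\}$$

has measure at least $e^{-L}/2$.

Now take $\kappa=e^{-4L}$. For $z\in A$, (2.4) and lemma 2.2 give

$$\kappa|u|\le12tLe^{-4L}\le(t/2)\,m_i(\bar z)\quad\text{for all }i.$$

Thus $\Theta_\kappa(A)\subset K_{t/2}$, and (2.5) yields

$$\gamma(K_{t/2})\ge\tfrac12e^{-16L^2-L/2-L}\ge e^{-18L^2}.$$

Finally, let $\theta=1/(30L^2)$, so that $\rho=\theta t/2$. Since $K_\rho\supset(1-\theta)K+\theta K_{t/2}$, theorem 2.1(a) gives

$$\gamma(K_\rho)\ge\gamma(K)\,e^{-18L^2\theta}\ge\gamma(K)/2.\qquad\square$$

**THEOREM 2.4**

Let $0<\tau\le1/2$ and $\Lambda=\ln(2l/\tau)$. There are an integer $D\ge1$ and a number $\delta\in(0,1)$, depending only on $l$ and $\tau$, with

$$D=O(\Lambda^3),\qquad 1/\delta=O(\Lambda^6),$$

such that every polyhedron $K$ with $l$ constraints, in any dimension, satisfies

$$\gamma\{z\in K:\text{there is a $\delta$-chain of length $D$ at }z\}\le\tau.$$

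*Proof*

Put $R=\lceil\log_2(3/\tau)\rceil$ and $L=R\ln(2l)+\ln(3/\tau)=O(\Lambda^2)$. With $\rho$ as in lemma 2.3, let

$$\delta=\rho/8,\qquad D=\lfloor4L\log_2(8l/\tau)\rfloor+1.$$

Call a set a *box* if it has the form $\{z:a_i^{\mathrm T}z\in I_i\text{ for all }i\}$, with intervals $I_i\subset(-\infty,b_i]$. A box of positive measure differs by a null set from its closure, which is a polyhedron with $2l$ constraints.

Start with the box $K$ and perform $R$ rounds. In each round, discard the current boxes of measure below $e^{-L}$. For each other box $K'$, retain the set $K'_\rho$ that lemma 2.3 gives for its closure. Split $K'\setminus K'_\rho$ into at most $2l$ boxes, according to the first violated constraint of $K'_\rho$, and pass these to the next round.

The measure passed on is at least halved in each round, so at most $2^{-R}\le\tau/3$ remains at the end. At most $(2l)^R$ boxes are discarded, with total measure at most $\tau/3$. The points of $K$ at which some $m_i$ is below $\tau/(2l)$ also have measure at most $\tau/3$.

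Let $z$ be any other point of $K$. It belongs to some retained set $K'_\rho$. Each $m_i$ is at least the slack in the corresponding upper constraint of $K'$. Lemma 2.2, applied to $K'$, therefore gives a subspace $V$ of dimension at most $4L$ with

$$m_i(z)\ge(\rho/2)\operatorname{dist}(a_i,V)\quad\text{for all }i.$$

Suppose that $(i_1,\dots,i_D)$ is a $\delta$-chain at $z$, and put $v_k=a_{i_k}/\sigma_{i_k}(i_1,\dots,i_{k-1})$. By Gram–Schmidt orthogonalization, $|v_1\wedge\dots\wedge v_D|=1$. By (2.2),

$$|v_k|\le\delta/m_{i_k}(z)\le2l/\tau,\qquad\operatorname{dist}(v_k,V)\le2\delta/\rho=1/4.$$

Split each $v_k$ into its components in $V$ and $V^\perp$, and expand the exterior product into $2^D$ terms. A term with more than $4L$ factors from $V$ vanishes. Hence

$$1\le2^D\,4^{-D}(8l/\tau)^{4L},$$

which contradicts the choice of $D$. □

## 3. Lower dimensional bounds

We now bound the indicator of $K$ by functions whose expectations are sums of low dimensional integrals. We say that a function has *order $d$* if it is a finite sum of integrable functions, each depending on at most $d$ of the rows $a_i^{\mathrm T}z$. A Bonferroni bound of order $d$ is one example.

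We need a standard identity [16, chapters 1 and 2]. Let $f$ be smooth and bounded, with bounded derivatives, and let $f_k$ be its Hermite component of degree $k$. With $\|\cdot\|$ denoting the Hilbert–Schmidt norm of a tensor,

$$\int\|\nabla^jf\|^2\,d\gamma=\sum_kk(k-1)\cdots(k-j+1)\int f_k^2\,d\gamma. \tag{3.1}$$

**PROPOSITION 3.1**

Let $K$, $\tau$ and $\Lambda$ be as in theorem 2.4. There is a function $f$ of order $O(\Lambda^{22})$ such that $f\le\mathbf 1_K$ everywhere and $\int f\,d\gamma\ge\gamma(K)-5\tau$.

*Proof*

We may assume that the $a_i$ span $\mathbb R^n$. Take $D$ and $\delta$ from theorem 2.4, and set

$$M=D/\tau,\qquad h=\delta/\ln(DlM/\tau),\qquad\omega(t)=M/(1+e^t).$$

Note that $1/h=O(\Lambda^7)$. For a list $S$, define

$$w_i^S(z)=\omega\!\left(\frac{m_i(z)}{h\,\sigma_i(S)}\right)\ \text{ if }\sigma_i(S)>0,\qquad w_i^S=0\ \text{ otherwise},\qquad \Sigma_S=1+\sum_iw_i^S.$$

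*Step 1. A randomized test.* Given $z$, start with the empty list. At list $S$, append $i$ with probability $w_i^S/\Sigma_S$, or stop with probability $1/\Sigma_S$. Reject if the list reaches length $D$. On stopping, accept if all constraints with $\sigma_i(S)=0$ hold at $z$, and reject otherwise. Let $\mathcal A(z)$ be the probability of acceptance.

Suppose that $z\notin K$. At any list where the final check would pass, some $i$ has $\sigma_i(S)>0$ and $m_i(z)\le0$. Then $w_i^S\ge M/2$, and the probability of stopping is at most $2/M$. Consequently

$$\mathcal A\le\mathbf 1_K+2\tau. \tag{3.2}$$

Suppose that $z\in K$ has no $\delta$-chain of length $D$. Rejection then requires that some index with $m_i(z)>\delta\sigma_i(S)$ be appended. This has probability at most $DlMe^{-\delta/h}=\tau$. By theorem 2.4,

$$\int\mathcal A\,d\gamma\ge\gamma(K)-2\tau. \tag{3.3}$$

Summing over the possible final lists $S$, of which there are at most $(2l)^D$, we have

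$$\mathcal A=\sum_S\chi_S/Y_S. \tag{3.4}$$

Here $Y_S$ is the product of $\Sigma_{S'}$ over the initial segments $S'$ of $S$, including the empty list and $S$ itself. The function $\chi_S$ is the product of the weights of the appended indices, times the indicator that the final check passes. Thus $\chi_S$ depends only on the rows in $S$, the function $Y_S$ has order $D$, and

$$0\le\chi_S\le M^D,\qquad1\le Y_S\le(2lM)^D.$$

*Step 2. Smoothness of $1/Y_S$.* Fix $S$ and write $z=z'+z''$ with $z'=\Pi_Sz$. We hold $z'$ fixed and differentiate in $z''$.

For real $t$ and complex $|\zeta|\le1$, we have $\operatorname{Re}(1+e^{t+\zeta})\ge(1+e^t)/6$. Cauchy's estimate gives $|\omega^{(j)}(t)|\le6\,j!\,\omega(t)$. If $S'$ is an initial segment of $S$, the argument of $\omega$ in $w_i^{S'}$ has a gradient of norm $\sigma_i(S)/(h\sigma_i(S'))\le1/h$. Therefore

$$\|\nabla^j\Sigma_{S'}\|\le6\,j!\,h^{-j}\,\Sigma_{S'}\qquad(j\ge1).$$

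Let $e_j=\|\nabla^j(1/\Sigma_{S'})\|/j!$. Leibniz's rule, applied to $\Sigma_{S'}\cdot(1/\Sigma_{S'})=1$, gives

$$e_j\le6\sum_{k=1}^jh^{-k}e_{j-k}.$$

Since $e_0\le1$, induction shows that $e_j\le(7/h)^j$. The function $1/Y_S$ is a product of at most $D$ such factors, so

$$\|\nabla^j(1/Y_S)\|\le j!\binom{j+D-1}{j}(7/h)^j\le j!\,2^D(14/h)^j. \tag{3.5}$$

Choose

$$j=\lceil D\ln(4lM)+\Lambda\rceil=O(\Lambda^4),\qquad J=\lceil(60j/h)^2\rceil=O(\Lambda^{22}).$$

For each $z'$, let $g_S(z',\cdot)$ be the Hermite expansion of $1/Y_S(z',\cdot)$ truncated at degree $J$. Its coefficients are bounded measurable functions of $z'$. Since $J\ge2j$, (3.1) and (3.5) give

$$\int(1/Y_S-g_S)^2\,d\gamma\le(J/2)^{-j}\big(j!\,2^D(14/h)^j\big)^2\le4^D9^{-j}. \tag{3.6}$$

*Step 3. The lower bound.* For $Y>0$ and any real $g$,

$$1/Y-(2g-Yg^2)=Y(1/Y-g)^2\ge0.$$

Define

$$f=\sum_S\chi_S\,(2g_S-Y_Sg_S^2)-2\tau.$$

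By (3.2) and (3.4), $f\le\mathbf 1_K$. By (3.6),

$$\int(\mathcal A-2\tau-f)\,d\gamma\le(2l)^DM^D(2lM)^D4^D9^{-j}=(4lM)^{2D}9^{-j}\le\tau.$$

With (3.3), this gives the stated expectation.

It remains to check the order. The vector $z'$ is a linear function of the rows in $S$, and each coordinate of $z''$ is a linear combination of rows. On expansion, each term of $f$ is therefore a bounded function of at most $2D$ rows, times a product of at most $2J$ rows. So $f$ has order $2D+2J$. □

**THEOREM 3.2**

Let $\eta$ be a normal $l$-vector with any mean and any covariance matrix, possibly singular. Let $\beta\in\mathbb R^l$ and $0<\epsilon\le1/2$. For some $d=O(\ln^{22}(2l/\epsilon))$, depending only on $l$ and $\epsilon$, the following hold.

(a) There are functions $f^-$ and $f^+$, each a finite sum of integrable functions of at most $d$ components of $\eta$, such that
$$f^-\le\mathbf 1\{\eta\le\beta\}\le f^+\ \text{ on the support of }\eta,\qquad E(f^+-f^-)\le\epsilon.$$

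(b) Every random vector $\eta'$ whose marginals of dimension at most $d$ agree with those of $\eta$ satisfies
$$|P(\eta'\le\beta)-P(\eta\le\beta)|\le\epsilon.$$

*Proof*

Components of zero variance are constant and may be removed. Write the others as affine functions of a standard normal vector, so that $\{\eta\le\beta\}$ becomes a polyhedron $K$. Apply proposition 3.1 with $\tau=\epsilon/(10l)$ to $K$, obtaining $f^-$. Apply it also to the $l$ pieces of the complement, obtaining $f_1,\dots,f_l$. Put $f^+=1-\sum_if_i$. Then $E(f^+-f^-)\le5(l+1)\tau\le\epsilon$, which proves (a).

For (b), we may take $d\ge2$. Then $\eta'$ has the same mean and covariance as $\eta$, so it lies almost surely in the support of $\eta$. Each term of $f^\pm$ has the same expectation under both distributions. Both probabilities thus lie between $Ef^-$ and $Ef^+$. □

Taking $\eta=-B_j^{-1}\xi$ and $\beta=-B_j^{-1}Tx$ gives bounds on $\alpha_j(x)$ for normal $\xi$. The theorem says that low dimensional marginals contain the required information. It is not yet an algorithm, since the coefficients of $g_S$ are themselves high dimensional integrals. The next section supplies the algorithm.

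## 4. Discrete approximation

We replace a small part of the variance of a normal vector by a vector with the same low order moments, and then repeat. Iterated replacement goes back to Ajtai and Wigderson [1]. The form used here, with geometrically decreasing weights, is that of Kane [11], who applied it to one quadratic inequality. What is new is that, for a polyhedron, one replacement has error $4l\tau$ while the number of moments and the reciprocal step size are polylogarithmic in $l/\tau$.

**LEMMA 4.1**

Take $\tau,\Lambda,D,\delta$ as in theorem 2.4. Let $J$ be the least even integer with $J\ge2D\Lambda$, and let $0<\lambda\le\delta^2/(3600J)$. Suppose that $\zeta$ has the same moments as $\gamma$ up to total degree $J$, and that $G$ is an independent standard normal vector. Then every polyhedron $K$ with $l$ constraints satisfies

$$\big|P(\sqrt{1-\lambda}\,G+\sqrt\lambda\,\zeta\in K)-\gamma(K)\big|\le4l\tau.$$

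*Proof*

It suffices to show that the probability is at least $\gamma(K)-4\tau$. The upper bound then follows by applying this to the pieces of the complement.

Put $s=10\sqrt\lambda$ and $A=3\sqrt J$, so that $2As\le\delta$. The random vector in question has the distribution of $z=z_0+sY$, where

$$z_0=\sqrt{1-s^2}\,G_1,\qquad Y=\sqrt{0.99}\,G_2+0.1\,\zeta,$$

and $G_1,G_2$ are independent standard normal vectors, independent of $\zeta$. The moments of $Y$ also agree with those of $\gamma$ up to degree $J$.

Consider the following test. Start with $S$ empty and examine $i=1,\dots,l$ in turn.

(1) If $m_i(z_0+s\Pi_SY)>As\,\sigma_i(S)$, skip $i$.

(2) Otherwise, reject if constraint $i$ fails at $z$. If it holds and $\sigma_i(S)>0$, append $i$ to $S$.

(3) Reject if $S$ reaches length $D$.

Accept if no rejection occurs.

Call $Y$ *regular* if $|a_i^{\mathrm T}(Y-\Pi_SY)|\le A\sigma_i(S)$ for all $i$ and all $S$ of length less than $D$. Markov's inequality for the $J$th moment, with a union bound, shows that $Y$ fails to be regular with probability at most

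$$(2l)^D(\sqrt J/A)^J=(2l)^D3^{-J}\le\tau/2. \tag{4.1}$$

For regular $Y$, we have $|m_i(z)-m_i(z_0+s\Pi_SY)|\le As\,\sigma_i(S)$ at every step. Every skipped constraint then holds strictly, so acceptance implies $z\in K$. Conversely, if $Y$ is regular, $z\in K$ and the test rejects, then the appended indices form a $\delta$-chain of length $D$.

When $\zeta$ is standard normal, so is $z$. In that case theorem 2.4 and (4.1) show that the test accepts with probability at least $\gamma(K)-2\tau$.

We now compare this with a general $\zeta$. Fix $z_0$ and a list $S$ of length less than $D$. Whether the test accepts with final list $S$ depends only on $\Pi_SY$. Let $\phi(\Pi_SY)$ be the indicator of this event. For $v$ in the range of $\Pi_S$, put

$$\Phi(v)=E\,\phi(\sqrt{0.99}\,\Pi_SG_2+0.1\,v).$$

Differentiating the normal density and applying the Cauchy–Schwarz inequality bounds the $J$th derivative of $\Phi$ along any unit vector by $9^{-J}\sqrt{J!}$. So $\Phi(v)$ differs from its Taylor polynomial of degree $J-1$ at the origin by at most $9^{-J}|v|^J/\sqrt{J!}$.

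That polynomial has the same expectation at $v=\Pi_S\zeta$ in the general and the normal case. In both cases $E|\Pi_S\zeta|^J\le(D+J)^{J/2}\le(2J)^{J/2}$. The two values of $E\Phi(\Pi_S\zeta)$ therefore differ by at most

$$2(\sqrt{2e}/9)^J\le2\cdot3^{-J}.$$

Sum over the at most $(2l)^D$ lists and average over $z_0$. The two acceptance probabilities differ by at most $\tau$. Using (4.1) once more gives $P(z\in K)\ge\gamma(K)-4\tau$. □

**THEOREM 4.2**

Given $n$, $l$ and $0<\epsilon\le1/2$, a deterministic algorithm produces a list of rational points in $\mathbb R^n$ with the following property. For every polyhedron $K$ with $l$ constraints, the fraction of listed points in $K$ differs from $\gamma(K)$ by at most $\epsilon$. The length of the list and the running time are at most

$$\exp\big(O(\ln^{22}(2nl/\epsilon))\big).$$

*Proof*

Take $\tau=(\epsilon/2l)^C$ for an absolute constant $C$. Take $J$ as in lemma 4.1, and a rational $\lambda$ within a factor of two of the largest value allowed there. Put

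$$N=\lceil\lambda^{-1}\ln(256\,l^3/\epsilon^3)\rceil.$$

Then $J=O(\Lambda^4)$ and $N=O(\Lambda^{17})$. If $C$ is large enough, $4Nl\tau\le\epsilon/4$. Fix such a $C$, so that $\Lambda=O(\ln(2l/\epsilon))$.

Let $\zeta_1,\dots,\zeta_N$ be independent vectors satisfying the moment condition of lemma 4.1, and let $G$ be an independent standard normal vector. Define

$$Z_k=\sum_{i=1}^k\sqrt\lambda\,(1-\lambda)^{(i-1)/2}\zeta_i,\qquad Z_k^*=Z_k+(1-\lambda)^{k/2}G.$$

Given $Z_{k-1}$, the passage from $Z_{k-1}^*$ to $Z_k^*$ is the replacement in lemma 4.1, applied to a translated and dilated polyhedron. Since $Z_0^*=G$,

$$|P(Z_N^*\in K)-\gamma(K)|\le\epsilon/4 \tag{4.2}$$

for every polyhedron with $l$ constraints.

To construct $\zeta_k$, let $\varphi$ be the quantile function of the $J$-point Gauss–Hermite rule for the standard normal law. Choose a prime $p$ between $16nNJ/\epsilon$ and twice that number. Let $u$ be a uniformly random polynomial of degree less than $J$ over $\mathbb Z_p$, and put

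$$U_i=(u(i)+V_i)/p,\qquad i=1,\dots,n,$$

with independent uniform variables $V_i$ on $[0,1]$. Any $J$ of the $U_i$ are independent and uniform. Hence $(\varphi(U_1),\dots,\varphi(U_n))$ has the required moments. Take the $\zeta_k$ to be independent copies of this vector.

Now drop the $V_i$, and locate the jumps of $\varphi$ only to within $1/p$. A coordinate receives a different node only if $U_i$ is within $2/p$ of a jump. The probability that this happens anywhere is at most $4nNJ/p\le\epsilon/4$.

Put $t=\epsilon/(4l)$. Compute the nodes and coefficients accurately enough that the rounding error in the sum has norm at most $t/2$. This takes time polynomial in $n$, $J$, $N$ and $\ln(1/t)$. The resulting rational vector $Z$ is a function of $N$ independent polynomials. Our list consists of its values for all $p^{JN}$ choices, and this number has the stated size.

By Chebyshev's inequality, the probability that $(1-\lambda)^{N/2}|a_i^{\mathrm T}G|\ge t/2$ for some $i$ is at most $4l(1-\lambda)^N/t^2\le\epsilon/4$. So, outside an event of probability $\epsilon/2$,

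$$|m_i(Z)-m_i(Z_N^*)|<t\quad\text{for all }i.$$

Apply (4.2) to the two polyhedra obtained by replacing every $b_i$ by $b_i+t$ and by $b_i-t$. Each has normal measure within $lt=\epsilon/4$ of $\gamma(K)$. Adding the errors completes the proof. □

**COROLLARY 4.3**

Let $\eta$ be a normal $l$-vector with rational mean and covariance matrix, and let $\beta$ be rational. For $0<\epsilon\le1/2$, the probability $P(\eta\le\beta)$ can be computed deterministically, within additive error $\epsilon$, in time $\exp(O(\ln^{22}(2l/\epsilon)))$ times a polynomial in the input length.

*Proof*

Symmetric Gaussian elimination writes $\eta$ as a rational affine function of at most $l$ independent centered normal variables with positive rational variances. Replace each standard deviation by a rational number with relative error at most $\epsilon/(10l)$. This changes the distribution by at most $\epsilon/2$ in total variation. Remove constant components, apply theorem 4.2 with error $\epsilon/2$, and count the listed points that satisfy the inequalities. □

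The list in theorem 4.2 does not depend on $K$. It therefore also approximates a joint chance constraint $P(\xi\le Tx)$ with normal $\xi$, uniformly in $x$ and $T$.

## 5. Estimation of the derivative

Let $\xi=\bar\xi+Hz$, where $H$ is a nonsingular $l\times l$ matrix and $z$ is standard normal. Fix an integer $\nu\ge1$ and $0<\epsilon\le1/2$. Take the list of theorem 4.2 with $n=l$ and error $\epsilon/\nu$. Let $P^\nu$ give equal weight to the scenarios $\bar\xi+Hz$ for $z$ in this list, and put

$$\Psi^\nu(x)=\int\psi(\xi-Tx)\,P^\nu(d\xi).$$

The number of scenarios is $\exp(O(\ln^{22}(2l\nu/\epsilon)))$. They do not depend on $W$, $q$, $T$ or $x$. Let $\Delta$ be the diameter of $\{T^{\mathrm T}\pi:W^{\mathrm T}\pi\le q\}$, which is finite because $\psi$ is finite.

**THEOREM 5.1**

Suppose that at most $\nu$ of the probabilities $\alpha_j(x)$ in (1.3) together sum to at least $1-\theta$. Then

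$$|g-\nabla\Psi(x)|\le\Delta(\theta+\epsilon)\quad\text{for every }g\in\partial\Psi^\nu(x). \tag{5.1}$$

If, in addition, $x$ minimizes $c^{\mathrm T}x+\Psi^\nu(x)$ over $X$, then

$$c^{\mathrm T}x+\Psi(x)\le c^{\mathrm T}x'+\Psi(x')+\Delta(\theta+\epsilon)|x-x'|\quad\text{for all }x'\in X.$$

*Proof*

Both $g$ and $\nabla\Psi(x)$ are averages of points $-T^{\mathrm T}\pi$, with $\pi$ dual optimal. The first average is under $P^\nu$ and the second is under $P$.

On the open polyhedron $\{\xi:B_j^{-1}(\xi-Tx)>0\}$, the only dual optimum is $\pi_j$. These polyhedra are disjoint. By theorem 4.2, the $j$th has probability at least $\alpha_j(x)-\epsilon/\nu$ under both measures. The two averages therefore share a total weight of at least $1-\theta-\epsilon$. This proves (5.1).

If $x$ is a minimizer, some $g\in\partial\Psi^\nu(x)$ satisfies $(c+g)^{\mathrm T}(x'-x)\ge0$ on $X$. Combine this with (5.1) and the gradient inequality for $\Psi$. □

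The hypothesis is that of the limited basis truncation in [5], but here the bases need not be identified. If (1.3) has at most $\nu$ terms, then $\theta=0$ and (5.1) holds for every $x$. The number of scenarios stays quasi-polynomial in $l$ when $\nu$ and $1/\epsilon$ are quasi-polynomial in $l$. The theorem gives no useful bound when exponentially many bases are needed to cover most of the probability.

## 6. Examples

Three examples show which features of theorem 3.2 are necessary.

(i) *Intersection probabilities do not suffice.* Let $\eta_i=g_i-g_0$ for $i=1,\dots,l$, where $g_0,\dots,g_l$ are independent standard normal variables, and let $\beta=0$. The number of violated constraints is uniform on $\{0,\dots,l\}$. Given its size, the violated set is uniform.

Put $k=\lfloor\sqrt l\rfloor$. Define $v_0=1$,

$$v_{i^2}=2(-1)^i\binom{2k}{k+i}\Big/\binom{2k}{k}\qquad(1\le i\le k),$$

and $v_j=0$ otherwise. Then $|v_j|\le2$. For a polynomial $f$ of degree less than $k$, the sum $\sum_jv_jf(j)$ is a multiple of the $2k$th finite difference of $i\mapsto f(i^2)$, so it vanishes.

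The two laws $(1\pm v_j/2)/(l+1)$ therefore have the same moments of degree less than $k$ as the uniform law. Draw the size of a violated set from either law, and then draw the set uniformly. The probability that $r$ given constraints are all violated is the expectation of a polynomial of degree $r$ in the size. It is thus unchanged for $r<k$. Yet the probability of no violation is $3/(2l+2)$ under one law and $1/(2l+2)$ under the other.

Upper and lower bounds that are valid for arbitrary events, and use only intersections of fewer than $\lfloor\sqrt l\rfloor$ events, must therefore differ here by at least $1/(l+1)$. Theorem 3.2 attains a gap of $1/l^2$ with marginals of polylogarithmic dimension.

(ii) *Moments do not suffice.* Let $l=1$ and $\beta=0$. For odd $k$, the $k$-point Gauss–Hermite rule matches the normal moments up to degree $2k-1$. It is symmetric and has an atom of order $k^{-1/2}$ at zero. Bounds from moments alone therefore need degree of order at least $\epsilon^{-2}$.

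(iii) *The dimension must grow with the accuracy.* Let $\eta$ have $d+1$ independent standard normal components, and let $\beta=0$. Condition on the number of positive components being odd. All $d$-dimensional marginals are unchanged, while $P(\eta\le0)$ falls from $2^{-d-1}$ to zero. Hence any dimension $d$ that works for all $l$ at accuracy $\epsilon$ must be at least $\log_2(1/\epsilon)-1$. In particular, this lower bound holds when $l\ge\log_2(1/\epsilon)$.

## 7. Conclusions

For normal distributions, a basis probability is determined within $\epsilon$ by marginals of dimension polylogarithmic in $l/\epsilon$. It can also be computed deterministically in quasi-polynomial time. Both results come from the scarcity of long chains of nearly active constraints. They support the use of low dimensional integrals proposed in [5], provided that the marginal distributions are used and not only the probabilities of intersections.

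The exponent 22 makes the present constructions unsuitable for computation, and the only lower bound shown here is logarithmic. We do not know whether polynomially many scenarios can be constructed deterministically. The proofs use normality throughout, and the corresponding statements for uniform or general log-concave distributions are not settled here.
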